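# Tracking Limits of Online Learning When Gradients Grow with the Iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the dynamic regret attainable on an unbounded domain when the feedback at a point $w$ can be as large as $G+L\|w\|$. The comparators have norm at most $M\ge G/L$ and path length $P$, both unknown to the learner. Let $K=1+P/M$. For exactly observed convex losses, Jacobsen and Cutkosky obtained regret $\widetilde O(LM^2\sqrt{KT})$ over $T$ rounds and left open whether linear feedback suffices. We show that it does not. For learners with optimal static regret, the best possible order is $LM^2K\sqrt T$, and the lower bound already holds in scalar bilinear games. We also identify the whole trade-off between static and dynamic regret: one family of algorithms matches every learner, for all $M$ and $P$ at once, within a logarithmic factor. For convex losses observed through sub-gradients whose noise grows with $\|w\|$, the optimal order is $LM^2K^{2/3}\sqrt T$ up to logarithms. Both rates hold until they saturate, at levels that we also determine.

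**Keywords:** Dynamic regret, unbounded domain, quadratically bounded losses, gradient noise, price of adaptivity.

## I. Introduction

The ability of an online learner to follow a moving target is measured by its *dynamic regret*, which is its excess loss over a sequence of comparators. With a bounded domain and bounded gradients, gradient descent has dynamic regret $O((1+P)\sqrt T)$ [1]. Combining several step-sizes improves this to the optimal $O(\sqrt{(1+P)T})$ without knowledge of $P$ [2]. If the gradients remain bounded, the bound on the domain can be dropped at a logarithmic cost [3], [4].

### A. The Significance of Growing Gradients

On an unbounded domain, gradients are seldom bounded. A more realistic condition lets them grow affinely with the iterate. Conditions of this type hold for regularized SVM and LASSO risks [6], for many linear prediction problems [7], and for bilinear games [5], [8]. In stochastic approximation they go back to Blum and Gladyshev; see [9].

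Jacobsen and Cutkosky [5] studied two such models. In the first, called QB-OLO, the learner receives arbitrary vectors with $\|g_t\|\le G+L\|w_t\|$. This is the model that their saddle-point results require, and for it they proved *static* regret $\widetilde O((G+LM)M\sqrt T)$. In the second, the losses are convex functions that obey the growth bound everywhere and are observed exactly. There they proved *dynamic* regret

$$\widetilde O\big((G+LM)M\sqrt{KT}\big),\qquad K=1+P/M. \tag{1}$$

They left open whether (1) is attainable in the first model. The same question arises for noisy sub-gradients. Recent dynamic guarantees concern gradient variation [10] or noisy feedback on compact domains [11]. To our knowledge, neither question has been answered.

### B. Contributions and Relation to Prior Literature

Both answers are negative, and the correct rates differ. The table lists the best dynamic regret, for $M\ge G/L$ and before saturation, among learners whose static regret is near-optimal at every radius.

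| Feedback | Dynamic regret | Source |
|---|---|---|
| Exact convex losses | $\widetilde O(LM^2K^{1/2}\sqrt T)$ | [5] |
| Noisy sub-gradients | $\widetilde\Theta(LM^2K^{2/3}\sqrt T)$ | Theorems 3 and 4 |
| Linear feedback, bilinear games | $\widetilde\Theta(LM^2K\sqrt T)$ | Theorems 1 and 2 |

The obstruction is that a learner who competes with distant comparators must sometimes move far from the origin. This amplifies the feedback, and a small, fast-moving comparator can exploit the amplification.

Several ingredients come from earlier work. Doubling a scale after enough reward is due to Streeter and McMahan [12], reward–regret duality appears in [13], and the separation of scale from direction appears in [14]. Our basic tracker uses the step-size grid of [2]. In the noisy model, we offset the variance of importance sampling by a negative regret term, as in bandit model selection [15], and we estimate loss differences at a random point of a segment, as in [18]. The noisy lower bound uses a reactive environment, as does the bandit lower bound in [16], and it conceals a drift in the manner of Kyle's insider-trading model [17].

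*Notation:* Norms are Euclidean, $\Pi_{\cal X}$ is the projection onto ${\cal X}$, and $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. Sequences and sums in $t$ have at most $T$ terms.

## II. Problem Formulation

### A. The Tracking Problem

In each round $t=1,\dots,T$, the learner selects $w_t\in\mathbb R^d$, where $d\ge2$, and receives one vector $g_t$. The learner may randomize, provided its iterates are square integrable. The comparator classes are

$${\cal U}(M,K)=\Big\{(u_t):\ \max_t\|u_t\|\le M,\ \ \sum_{t\ge2}\|u_t-u_{t-1}\|\le (K-1)M\Big\}.$$

It suffices to consider $1\le K\le 2T$. The case $K=1$ gives static comparators. The learner knows $T$ but neither $M$ nor $K$.

### B. Examples: Games and Noisy Regression

**Example 1 (Time-varying game).** Let ${\cal L}_t(x,y)=x^{\sf T}B_ty+b_t^{\sf T}x-c_t^{\sf T}y$ and $w=(x,y)$. The feedback is $g_t=(B_ty_t+b_t,\,-B_t^{\sf T}x_t+c_t)$. For $u_t=(u_t^x,u_t^y)$,

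$$g_t^{\sf T}(w_t-u_t)={\cal L}_t(x_t,u_t^y)-{\cal L}_t(u_t^x,y_t).$$

Linear regret is therefore the sum of the two players' regrets. □

**Example 2 (LASSO with noisy regressors).** Let $J_t(w)=\frac12(h_t^{\sf T}w-\gamma_t)^2+\delta\|w\|_1$. Suppose that only two independent unbiased copies $h_t',h_t''$ of $h_t$ are observed [20]. Then $g_t=h_t'(h_t''^{\sf T}w_t-\gamma_t)+\delta\,{\rm sgn}(w_t)$ is an unbiased sub-gradient. In general, it is not the sub-gradient field of any convex function. □

## III. Modeling Conditions

The constants $G,L>0$ below are known to the learner.

**Assumption 1 (Linear feedback).** The vectors $g_t$ are arbitrary, subject to $\|g_t\|\le G+L\|w_t\|$. ∎

Under Assumption 1, the performance of a learner is

$${\cal R}(M,K)=\sup_{\rm environments}\ \mathbb E\sup_{u\in{\cal U}(M,K)}\sum_t g_t^{\sf T}(w_t-u_t).$$

**Assumption 2 (Noisy sub-gradients).** Before $w_t$ is drawn, the environment selects a convex risk $J_t:\mathbb R^d\to\mathbb R$ and an oracle. Both may depend on earlier rounds. At every point $w$, the oracle's answer has mean in $\partial J_t(w)$ and second moment at most $(G+L\|w\|)^2$. The vector $g_t$ is its answer at $w_t$. ∎

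Under Assumption 2, the performance of a learner is

$${\cal S}(M,K)=\sup_{\rm environments}\ \sup_{u\in{\cal U}(M,K)}\mathbb E\sum_t\big[J_t(w_t)-J_t(u_t)\big].$$

Example 1 satisfies Assumption 1 when $\|B_t\|\le L$ and $\|(b_t,c_t)\|\le G$. Example 2 satisfies Assumption 2 with $L=X^2$ and $G=XY+\delta\sqrt d$ when $\|h_t'\|,\|h_t''\|\le X$ and $|\gamma_t|\le Y$.

We measure iterates in units of $G/L$, feedback in units of $G$, and regret in units of $G^2/L$. Hence, **from now on, $G=L=1$ and $M\ge1$.** Smaller comparators are covered by $M=1$. We also write

$$z=M\sqrt{KT},\qquad D_j=2^j .$$

## IV. Performance Analysis: Linear Feedback

### A. A Basic Bound

Consider the recursion $x_{t+1}=\Pi_{\cal X}[x_t-\mu c_t]$ on a closed convex set of diameter $\Delta$. Expanding $\|x_{t+1}-u_t\|^2$ and summing gives the standard bound [1]

$$\sum_t c_t^{\sf T}(x_t-u_t)\le\frac{\|x_1-u_1\|^2+2\Delta\sum_{t\ge2}\|u_t-u_{t-1}\|}{2\mu}+\frac\mu2\sum_t\|c_t\|^2 \tag{2}$$

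for all $u_t\in{\cal X}$. The same bound holds on any interval of rounds.

For $V>0$, we define a *tracker* ${\sf T}(V)$ with inputs $c_t$. Let $\bar k=\lceil\log_2\sqrt{2T}\rceil$. For $0\le k\le\bar k$, let $x_t^k$ follow the above recursion on the unit ball, starting from zero, with $\mu=2^k/\sqrt V$. Set $y_t^{\bar k}=x_t^{\bar k}$. For $k<\bar k$, set $\beta_1^k=0$ and

$$y_t^k=\beta_t^kx_t^k+(1-\beta_t^k)y_t^{k+1},\qquad 
\beta_{t+1}^k=\Pi_{[0,1]}\Big[\beta_t^k-\frac{c_t^{\sf T}(x_t^k-y_t^{k+1})}{2\sqrt V}\Big].$$

The output is $x_t=y_t^0$, which lies in the unit ball.

**Lemma 1 (Tracker).** *Let $Z=\sum_t\|c_t\|^2$. For every $u\in{\cal U}(1,K)$,*

$$\sum_t c_t^{\sf T}(x_t-u_t)\le4\sqrt K\big(\sqrt V+Z/\sqrt V\big).$$

*In particular, the regret is at most $8\sqrt{KV}$ if $Z\le V$. The same bound holds in expectation if $\mathbb EZ\le V$.*

*Proof.* Choose $k$ with $\sqrt K\le2^k<2\sqrt K$. By (2), the sequence $x^k$ has regret at most $2\sqrt{KV}+\sqrt KZ/\sqrt V$. Applying (2) to $\beta^l$ shows that the loss of $y^l$ exceeds that of $x^l$, and that of $y^{l+1}$, by at most $\sqrt V+Z/\sqrt V$. Passing from $y^0$ to $x^k$ takes at most $k+1\le2^k<2\sqrt K$ such comparisons. ∎

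### B. Listing of Algorithm

The design parameter is a nondecreasing sequence of *targets* satisfying

$$h_j\ge256D_j\sqrt T,\qquad j\ge0. \tag{3}$$

Let $j^\star=\min\{j\ge1:h_{j-1}\ge T\}$.

---
**Algorithm 1: Staged tracking**

**for** stages $j=0,1,\dots,j^\star$:

1. Start a new tracker ${\sf T}(4D_j^2T)$ and set $W_j=0$.
2. In each round, play $w_t=D_jx_t$, feed $g_t$ to the tracker, and set $W_j\leftarrow W_j-g_t^{\sf T}w_t$.
3. Complete the stage as soon as $W_j\ge D_jh_j$.

After stage $j^\star$ is completed, play $w_t=0$.

---

Each round costs $O(d\log 2T)$ operations.

### C. Achievable Regret

**Theorem 1 (Linear feedback).** *Define*

$$H=M\sum_{j\le j^\star,\ D_j\le M}h_j,\qquad D^\sharp=\max\Big(\{1\}\cup\big\{D_j:\ h_j<\min\{288z,T\}\big\}\Big).$$

*Algorithm 1 satisfies ${\cal R}(M,K)\le4H+400zD^\sharp$ for all $M$ and $K$.*

*Proof.* Fix $u\in{\cal U}(M,K)$. In stage $j$ we have $\|g_t\|\le2D_j$. Lemma 1 with comparator $u/M$ gives $\sum g_t^{\sf T}(x_t-u_t/M)\le16D_j\sqrt{KT}$ over the stage. Rearranging,

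$$\sum_{t\in\text{stage }j}g_t^{\sf T}(w_t-u_t)\le16zD_j+\Big(\frac M{D_j}-1\Big)W_j . \tag{4}$$

Lemma 1 with comparator zero, together with the stopping rule, gives

$$-16D_j^2\sqrt T\le W_j\le D_jh_j+2D_j^2.$$

The last term in (4) is therefore bounded as follows.

- If $D_j\le M$, it is at most $Mh_j+2zD_j$.
- If $D_j>M$, it is at most $16D_j^2\sqrt T$.
- If $D_j>M$ and the stage is completed, it is at most $-(D_j-M)h_j$.

The rounds after stage $j^\star$ contribute at most $MT$. If $D_{j^\star-1}\le M$, then $MT\le Mh_{j^\star-1}\le H$. Otherwise $D_{j^\star}>2M$, and the term $-(D_{j^\star}-M)h_{j^\star}\le-MT$ cancels this contribution.

Let $\ell\le j^\star$ be the last stage entered. The total regret is then at most

$$2H+36zD_\ell+16D_\ell^2\sqrt T-\sum_{j<\ell,\ D_j>M}(D_j-M)h_j . \tag{5}$$

Note that $h_{\ell-2}<T$ whenever $\ell\ge2$.

Suppose first that $D_\ell\ge4M$, so that $\ell\ge2$. The term $j=\ell-1$ of the sum in (5) is at least $D_\ell h_{\ell-1}/4$. By (3), $16D_\ell^2\sqrt T\le D_\ell h_{\ell-1}/8$. Hence (5) is at most $2H+D_\ell(36z-h_{\ell-1}/8)$. The last term is positive only if $h_{\ell-1}<288z$, and in that case $D_\ell=4D_{\ell-2}\le4D^\sharp$.

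Suppose next that $D_\ell<4M$. Then (5) is at most $2H+100zD_\ell$. If $\ell\le1$ or $h_{\ell-2}<288z$, we again have $D_\ell\le4D^\sharp$. Otherwise, since $D_{\ell-2}<M$, we have $100zD_\ell\le400Mh_{\ell-2}/288\le2H$. ∎

### D. A Matching Converse

**Theorem 2 (Static regret forces dynamic regret).** *For every learner, every integer $2\le K\le T$, and every $r>0$,*

$${\cal R}(M,K)\ \ge\ \frac z{16}\left(r-\frac{{\cal R}(r,1)}{\min\{z/16,\,T\}}\right). \tag{6}$$

When $z\le16T$, optimizing over $r$ shows that ${\cal R}(M,K)$ is at least the convex conjugate of the static regret ${\cal R}(\cdot,1)$, evaluated at $z/16$.

*Proof.* Let $a=\min\{z/(16T),1\}$, and let $s_t$ be independent fair signs. On the first two coordinates, use the game ${\cal L}_t(x,y)=s_txy-ax$. Then

$$g_t=(s_ty_t-a,\ -s_tx_t),\qquad\|g_t\|\le1+\|w_t\|,\qquad g_t^{\sf T}w_t=-ax_t.$$

Put $X=\mathbb E\sum_t|x_t|$. The expected regret against the fixed point $(r,0)$ is at least $raT-aX$. Therefore

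$$X\ge T\Big(r-\frac{{\cal R}(r,1)}{aT}\Big). \tag{7}$$

Split the rounds into $k=\lfloor K/2\rfloor$ blocks, each of length at most $\lceil T/k\rceil\le6T/K$. In each block, find the prefix that maximizes $|\sum s_tx_t|$. On that prefix, set $u_t=(0,\pm M)$, using the sign of the sum. On the rest of the block, set $u_t=0$. The path length is at most $(2k-1)M$, so $u\in{\cal U}(M,K)$.

Davis's inequality states that a martingale $S$ with $S_0=0$ satisfies $\mathbb E(\sum_t(S_t-S_{t-1})^2)^{1/2}\le3\,\mathbb E\max_t|S_t|$; see [19]. We apply it in each block and then use the Cauchy–Schwarz inequality:

$$\mathbb E\sum_tg_t^{\sf T}(w_t-u_t)\ge\Big(\frac M3\sqrt{\frac K{6T}}-a\Big)X\ge\Big(\frac z{8T}-a\Big)X\ge\frac{z}{16T}X .$$

Combining this with (7) proves (6). ∎

**Corollary 1 (Quadratic static regret).** *Let $1\le A\le\sqrt T$ and $E=A^{-1}\min\{M^2K\sqrt T,\ MT\sqrt K\}$.*

*(a) With $h_j=256AD_j\sqrt T$, Algorithm 1 satisfies ${\cal R}(M,K)\lesssim AM^2\sqrt T+E$.*

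*(b) Suppose a learner satisfies ${\cal R}(r,1)\le Ar^2\sqrt T$ for $1\le r\le\sqrt T$. Then ${\cal R}(M,K)\ge E/1024$ for all integers $2\le K\le T$ with $\min\{M\sqrt K/16,\sqrt T\}\ge2A$.*

*Proof.* For (a), we have $H\le512AM^2\sqrt T$ and $zD^\sharp\le z+2E$. Moreover, $z\le M^2\sqrt T(A+K/A)$ and $z\le MT\sqrt K/A$, so $z\le AM^2\sqrt T+E$. For (b), take $r=\min\{z/16,T\}/(2A\sqrt T)$ in (6). ∎

The match is not limited to quadratic static regret. The next statement is proved in the Appendix.

**Corollary 2 (The whole frontier).** *For every learner, with regret function ${\cal R}'$, there are targets for which Algorithm 1 satisfies*

$${\cal R}(M,K)\lesssim\log(2T)\,{\cal R}'(M,K)$$

*simultaneously for all $M\ge1$ and all integers $1\le K\le T$.*

**Remark #1:** Corollary 1 answers the question left open in [5]. A learner achieving (1) under Assumption 1 would satisfy the hypothesis of part (b) with $A$ polylogarithmic in $T$. At $M=1$ and $K=\lceil\sqrt T\rceil$, its regret would then be $\widetilde\Omega(T)$, whereas (1) promises $\widetilde O(T^{3/4})$. ∎

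## V. Performance Analysis: Noisy Sub-Gradients

Under Assumption 2, the learner can occasionally return to a small ball, where the noise is low, and still learn about the same risk. These visits are costly when the small ball is a poor place to be, so their frequency must be adapted.

### A. Listing of Algorithm

Fix $A\ge1$ and let $N=\lceil\log_22T\rceil$. Stage $j$ uses the quantities

$$D=D_j,\qquad\Gamma=D^2\sqrt T,\qquad B=B_j=8A\Gamma,\qquad F=192N^2B .$$

It runs a main tracker and several auxiliary trackers, called *scouts*. Scout $i$ has radius $m_i=2^{-i}D$, for $1\le i\le\min\{j,N\}$. The outputs are mixed with weights in $\Lambda=\{\alpha\ge0:\sum_{i\ge0}\alpha_i\le1\}$.

---
**Algorithm 2: Staged tracking with scouts**

**for** stages $j=0,1,\dots$:

Set $W=0$, $\alpha=0$ and $p_i=1/(4N)$. Start the main tracker ${\sf T}(8D^2T)$ and the scouts ${\sf T}(4m_i^2T/p_i)$.

**repeat** until $W\ge F$:

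1. Let $x_t$ be the main output, and let $v_{i,t}$ be $m_i$ times the output of scout $i$. Put $\bar w_t=\alpha_0Dx_t+2\sum_{i\ge1}\alpha_iv_{i,t}$.
2. Take exactly one of the following actions. Variables that are not assigned equal zero.
   - With probability $1/2$, play $\bar w_t$ and set $\tilde g_t=2g_t$.
   - With probability $p_i$ for each $i$, play $v_{i,t}$ and set $\tilde g_{i,t}=g_t/p_i$.
   - With probability $p_i$ for each $i$, play a uniform point of the segment $[\bar w_t,v_{i,t}]$ and set $X_{i,t}=g_t^{\sf T}(v_{i,t}-\bar w_t)$.
   - With the remaining probability, play $\bar w_t$.
3. Feed $\tilde g_t$ to the main tracker and $\tilde g_{i,t}$ to scout $i$.
4. Set $\alpha\leftarrow\Pi_\Lambda[\alpha-\frac1{4\Gamma}\nabla_\alpha(\tilde g_t^{\sf T}\bar w_t)]$ and $W\leftarrow W-\tilde g_t^{\sf T}\bar w_t$.
5. If the sum of the $X_{i,s}$ since scout $i$ was last started has reached $B$, halve $p_i$ and restart that scout with the new $p_i$.

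---

Each round uses one oracle call and $O(dN^2)$ operations. We call the period between two consecutive starts of a scout a *phase* of that scout.

### B. Achievable Regret

**Theorem 3 (Noisy sub-gradients).** *For all $M$ and $K$, Algorithm 2 satisfies*

$${\cal S}(M,K)\lesssim AN^2M^2\sqrt T+\min\big\{A^{-1/3}M^2K^{2/3}\sqrt T,\ MT\big\}. \tag{8}$$

*Proof.* Fix $u\in{\cal U}(M,K)$. In Steps 1–3 we fix a stage, condition on the history at its start, and sum over its rounds. Let $\pi$ be the conditional probability that the stage is completed.

Write $\mathbb E_t$ for expectation given everything determined before the action in round $t$, including $J_t$. Whether round $t$ belongs to a given stage or phase is determined by then, so $\mathbb E_t$ may be applied inside the sums.

All points played have norm at most $D$. Put $\Delta_{i,t}=J_t(v_{i,t})-J_t(\bar w_t)$, so that $|\Delta_{i,t}|\le4D^2$. The vectors $\tilde g_t$ and $\tilde g_{i,t}$ are unbiased sub-gradients at $\bar w_t$ and $v_{i,t}$, respectively. Furthermore,

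$$\mathbb E_t\|\tilde g_t\|^2\le8D^2,\quad\ \mathbb E_t\|\tilde g_{i,t}\|^2\le\frac{4m_i^2}{p_{i,t}},\quad\ \mathbb E_tX_{i,t}=p_{i,t}\Delta_{i,t},\quad\ \mathbb E_tX_{i,t}^2\le16p_{i,t}D^4 . \tag{9}$$

The identity in (9) follows by integrating the derivative of $J_t$ along the segment. By convexity, the average of $J_t$ on that segment is at most $J_t(\bar w_t)+\Delta_{i,t}/2$. Hence the expected regret of the stage is at most

$$Q+\frac32\sum_i\mathbb E\sum_tX_{i,t},\qquad\text{where}\quad Q=\mathbb E\sum_t[J_t(\bar w_t)-J_t(u_t)] . \tag{10}$$

*Step 1: The bound from the main tracker.* The gradient in the update of $\alpha$ has squared norm at most $3D^2\|\tilde g_t\|^2$, and $\Lambda$ has squared diameter at most 2. By (2), the regret of the weights, on any interval and against any fixed point of $\Lambda$, is at most

$${\cal E}=4\Gamma+\frac{3D^2}{8\Gamma}\sum_t\|\tilde g_t\|^2,\qquad\text{and}\quad\mathbb E\,{\cal E}\le7\Gamma . \tag{11}$$

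Comparing with $\alpha=0$ gives $W\ge-{\cal E}$. The overshoot of $W$ above $F$ has expectation at most $(\mathbb E\sum_t(\tilde g_t^{\sf T}\bar w_t)^2)^{1/2}\le3\Gamma$. Thus

$$\pi F-7\Gamma\le\mathbb EW\le F+3\Gamma . \tag{12}$$

Comparing with $\alpha_0=1$ and using Lemma 1 gives $\mathbb E\sum_t\tilde g_t^{\sf T}(\bar w_t-Du_t/M)\le7\Gamma+23\Gamma\sqrt K$. By convexity and the rearrangement used in (4),

$$Q\le30zD+\Big(\frac MD-1\Big)\mathbb EW . \tag{13}$$

*Step 2: The cost of the scouts.* Fix a scout and drop its index. Let $p_{\rm end}$ be its probability at the end of the stage, and let $\rho=\mathbb E[1/p_{\rm end}]$. Then $4N\le\rho<\infty$. Define the partial sums

$$U_t=\sum_{s\le t}\Delta_s,\qquad Y_t=\sum_{s\le t}X_s/p_s,$$

including the empty sums. A completed phase with probability $p$ adds at least $B/p$ to $Y$. Evaluating $Y$ at the last halving gives $\max_tY_t\ge B(1/p_{\rm end}-4N)$.

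By (9), $Y-U$ is a martingale with second moment at most $16\Gamma^2\rho$. Doob's $L^2$ inequality therefore gives

$$B(\rho-4N)\le\mathbb E\max_tU_t+8\Gamma\sqrt\rho.$$

Since $\rho\ge4$ and $B\ge8\Gamma$, the last term is at most $B\rho/2$. Thus

$$B\rho/2\le4NB+\mathbb E\max_tU_t . \tag{14}$$

Because $U_t\le4D^2T$, it follows that $\rho\le8N+\sqrt T$. By Jensen's inequality, the expected number of phases is at most $1+\log_2(\rho/4N)\le3N$.

Within a phase, $\sum_tX_t\le B+\max_t|X_t|$. Given the start of the phase, the right side has expectation at most $B+4\Gamma\le3B/2$. There are at most $N$ scouts, so (10) is at most

$$Q+7N^2B. \tag{15}$$

*Step 3: The bound from a scout.* Suppose that some scout has radius $m\in[M,2M)$. By Lemma 1 and (9), its conditional expected regret against $u$ in a phase with probability $p$ is at most $16m^2\sqrt{KT/p}$. Summing the geometric series over the phases and applying Jensen's inequality yields

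$$Q\le220M^2\sqrt{KT\rho}-\mathbb EU_{\rm end}. \tag{16}$$

We bound $\mathbb EU_{\rm end}$ from below in two ways. Both use $\Delta_t\ge\mathbb E_t[\tilde g_t]^{\sf T}(v_t-\bar w_t)$.

First, placing weight 1 on this scout in (11) gives

$$\sum_t\tilde g_t^{\sf T}(v_t-\bar w_t)=\frac12\sum_t\tilde g_t^{\sf T}(2v_t-\bar w_t)+\frac W2\ge\frac{W-{\cal E}}2.$$

By (12), this implies $\mathbb EU_{\rm end}\ge\pi F/2-7\Gamma$.

Second, placing weight $1/2$ on the scout shows that $\sum_{s>t}\tilde g_s^{\sf T}(v_s-\bar w_s)\ge-{\cal E}$ for every $t$. The martingale $S_t=\sum_{s\le t}(\tilde g_s-\mathbb E_s\tilde g_s)^{\sf T}(v_s-\bar w_s)$ has second moment at most $32\Gamma^2$. Hence

$$\mathbb E\max_tU_t\le\mathbb EU_{\rm end}+\mathbb E\,{\cal E}+2\,\mathbb E\max_t|S_t|\le\mathbb EU_{\rm end}+30\Gamma.$$

By (14), this implies $\mathbb EU_{\rm end}\ge B\rho/2-4NB-30\Gamma$.

Averaging the two bounds gives $\mathbb EU_{\rm end}\ge\pi F/4+B\rho/4-5NB$. We substitute into (16) and maximize over $\rho$:

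$$Q\le6050\,\frac{M^4K\sqrt T}{AD^2}+5NB-\frac{\pi F}4 . \tag{17}$$

*Step 4: Summing over stages.* If $D_j<2M$, then (12), (13) and (15) bound the expected regret of stage $j$ by a constant times $MD_j\sqrt T(\sqrt K+AN^2)$. These stages contribute $\lesssim M^2\sqrt T(\sqrt K+AN^2)$ in total.

If $D_j\ge2M$, then (12) and (13) give $Q\le30zD_j+7\Gamma-\pi F/2$. Either a scout with radius in $[M,2M)$ exists and (17) also holds, or $M<2^{-N}D_j\le D_j/(2T)$. In the latter case, $K\le2T$ gives $30zD_j+7\Gamma\le5NB$.

Let $q_j$ be the probability that all stages before $j$ are completed. Since $F/4=12N^2B_{j+1}$, in both cases the unconditional expected regret of stage $j$ is at most

$$\min\Big\{30zD_j,\ 6050\frac{M^4K\sqrt T}{AD_j^2}\Big\}+12N^2\big(q_jB_j-q_{j+1}B_{j+1}\big).$$

The second terms telescope. The first stage in this range has $D_j<4M$, so their sum is $\lesssim AN^2M^2\sqrt T$. For the first terms, we use $\sum_j\min\{aD_j,b/D_j^2\}\le4a^{2/3}b^{1/3}$. Their sum is $\lesssim A^{-1/3}M^2K^{2/3}\sqrt T$.

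The weighted AM–GM inequality gives $\sqrt K\le A+A^{-1/3}K^{2/3}$. This proves (8) with the first entry of the minimum.

For the second entry, note that $J_t$ has a sub-gradient of norm at most 1 at the origin. Hence $J_t(0)-J_t(u_t)\le M$, and ${\cal S}(M,K)\le{\cal S}(1,1)+MT$. ∎

### C. A Matching Converse

We call an environment *stationary* if its risk and its oracle are the same in every round.

**Theorem 4 (Limit under noise).** *Let $1\le K\le T$ be an integer.*

*(a) Every learner satisfies*

$$\min\{{\cal S}(M,K),{\cal R}(M,K)\}\ge\tfrac1{192}\min\{M^2\sqrt{KT},\ MT\}.$$

*(b) Let $A\ge1$. Suppose that, in every stationary environment and for all $1\le r\le2M\sqrt T$, the learner's expected regret against each fixed point of norm at most $r$ is at most $Ar^2\sqrt T$. Then*

$${\cal S}(M,K)\ge\tfrac1{1800}\min\big\{A^{-1/3}M^2K^{2/3}\sqrt T,\ MT\big\}.$$

*Proof.* For (a), let $D=M$. For (b), let $D=M\max\{1,(\sqrt K/(768A))^{1/3}\}$. In both cases, put

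$$b=\min\Big\{\frac14,\ \frac D{12}\sqrt{\frac KT}\Big\},\qquad a=\frac{bM}{16D},\qquad I=[M/2,M].$$

*The environment.* Denote the first two coordinates of $w$ by $(x,y)$. For $|\lambda|\le2b$, define

$$J^\lambda(w)=a|x-D|+2b\,{\rm dist}(y,I)+\lambda\big(\Pi_I[y]-3M/4\big).$$

The successive slopes in $y$ are $-2b$, $\lambda$ and $2b$, so $J^\lambda$ is convex.

In the first coordinate, the oracle returns $a\,{\rm sgn}(x-D)$. In the second, it returns the exact slope if $y\notin I$. If $y\in I$, it returns $\epsilon\,s(w)$, where $s(w)=(1+\|w\|)/2$ and $\epsilon$ is a random sign with mean $\lambda/s(w)$. This answer is unbiased, and its norm never exceeds $1+\|w\|$.

Split the rounds into $K$ blocks of length at most $2T/K$. Draw an independent fair sign $\theta$ for each block. Within a block, use $J_t=J^{\lambda_t}$, where

$$\lambda_t=b(\theta-\nu_t),\qquad\nu_{t+1}=\nu_t+\epsilon_t\delta_t(1-\nu_t^2),\qquad\delta_t=\frac{b\,\mathbb I[y_t\in I]}{s(w_t)} .$$

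Here $\nu_t=0$ at the start of each block. Since $\delta_t\le1/2$, we always have $|\nu_t|\le1$.

*The drift is invisible.* We claim that $\nu_t$ is the conditional mean of $\theta$ given the learner's random seeds and past observations. This holds at the start of a block. Suppose it holds in round $t$. If $y_t\notin I$, nothing is revealed. If $y_t\in I$, then given $\theta$, the sign $\epsilon_t$ equals $e$ with probability $\frac12[1+e\delta_t(\theta-\nu_t)]$. Averaging over $\theta$ gives probability $1/2$. Bayes' rule then gives the new conditional mean $\nu_t+e\delta_t(1-\nu_t^2)$, which proves the claim.

Every observed sign is thus conditionally fair. Consequently, the learner's trajectory has *exactly* the same law as in the stationary environment $J^0$.

*The learner gathers little information.* We always have $\delta_t\le4b/M$, and we have $\delta_t\le4b/D$ when $x_t\ge D/2$. If $D=M$, this gives $\sum_t\delta_t^2\le16b^2T/D^2\le K/9$.

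If $D>M$, let $n$ count the rounds with $x_t<D/2$. Each such round has $J^0(w_t)\ge aD/2$. The nonnegative risk $J^0$ vanishes at $(D,3M/4)$, which has norm at most $\sqrt2D\le2M\sqrt T$. The hypothesis of (b) therefore gives $\mathbb En\le4AD\sqrt T/a$. Hence

$$\mathbb E\sum_t\delta_t^2\le16\Big(\frac{b^2T}{D^2}+\frac{64AD^2b\sqrt T}{M^3}\Big)\le16\Big(\frac K{144}+\frac K{144}\Big)=\frac{2K}9 .$$

Within each block, $\nu_t$ is a martingale with increments bounded by $\delta_t$. In both cases, it follows that

$$\sum_t\mathbb E\nu_t^2\le\frac{2T}K\cdot\frac{2K}9\le\frac T2 .$$

*The regret.* Take $u_t=(0,\ 3M/4-\theta M/4)$, which belongs to ${\cal U}(M,K)$. The slope $\lambda_t$ has mean zero given the learner's information, so $\mathbb EJ_t(w_t)\ge0$. On the other hand,

$$\mathbb EJ_t(u_t)=aD-\frac{bM}4(1-\mathbb E\nu_t^2).$$

The expected regret is therefore at least

$$\frac{bMT}8-aDT=\frac{bMT}{16}=\min\Big\{\frac{MT}{64},\ \frac{MD\sqrt{KT}}{192}\Big\}.$$

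Some fixed choice of the block signs attains at least this average. For that choice, the comparator is deterministic and Assumption 2 holds. Since $192\cdot768^{1/3}<1800$, both bounds on ${\cal S}$ follow.

The same environment satisfies Assumption 1. By convexity, its expected linear regret is no smaller, which gives the bound on ${\cal R}$. ∎

**Remark #2:** The loss comes from not knowing *both* $M$ and $K$. If $M$ is known, a single tracker scaled by $M$ has regret at most $16M^2\sqrt{KT}$ in either model. If $K\le T$ is known, the choice $A=\sqrt K$ gives the same order in Corollary 1, and gives it up to a factor $N^2$ in Theorem 3. ∎

## VI. Interpretation of Results

1. *The feedback model determines how much drift can be tracked.* Take $M=1$ and require near-optimal static regret at all radii. Up to logarithms, sublinear dynamic regret is possible for path lengths up to $T$ with exact convex losses. With noisy sub-gradients the limit is $T^{3/4}$, and in the games of Example 1 it is $T^{1/2}$.

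2. *Static performance can be traded for tracking ability.* Inflating the static regret by a factor $A$ reduces the tracking term by $A$ under linear feedback and by $A^{1/3}$ under noise. Corollary 1 is tight up to constants. Theorems 3 and 4 differ only by the factor $N^2=O(\log^2 2T)$ in the static term.

3. *The two converses use different environments.* The games in Theorem 2 are drawn independently in advance. The risks in Theorem 4 depend on earlier rounds, as the usual online protocol allows. We do not determine whether the exponent $2/3$ can be improved when all risks are fixed in advance.

## Appendix: Proof of Corollary 2

Define the nondecreasing function $\phi(r)=\inf_{r'\ge r}{\cal R}'(r',1)/r'$, and choose

$$h_j=10^4\max\{\phi(D_j),\ D_j\sqrt T\}.$$

These targets satisfy (3). An infinite target means that the stage never ends. We bound the two terms of Theorem 1.

By (3) and the definition of $j^\star$, we have $D_{j^\star}\le2\sqrt T$. For $j\le j^\star$ with $D_j\le M$, Theorem 4(a) gives

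$$Mh_j\le10^4\max\big\{{\cal R}'(M,1),\ \min\{M^2\sqrt T,2MT\}\big\}\lesssim{\cal R}'(M,1).$$

There are $O(\log2T)$ such indices. Hence $H\lesssim\log(2T)\,{\cal R}'(M,K)$.

It remains to show that $zD^\sharp\lesssim{\cal R}'(M,K)$. If $D^\sharp=1$, this follows from Theorem 4(a) and $K\le T$. If $K=1$, then (3) gives $D^\sharp\le\min\{2M,\sqrt T\}$, and Theorem 4(a) applies again.

In the remaining case, $K\ge2$ and $D^\sharp=D_j$ for some $j$ with $h_j<\min\{288z,T\}$. Then $\phi(D_j)<\frac12\min\{z/16,T\}$. So some $r\ge D_j$ satisfies ${\cal R}'(r,1)\le\frac r2\min\{z/16,T\}$. Theorem 2 now gives ${\cal R}'(M,K)\ge zD^\sharp/32$. ∎
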